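# Necessary and Sufficient Conditions for Lyapunov-Type Exponential Stability Criteria over Continuous, Lipschitz, and C¹ Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Tie, and Quan determined which bounds $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ turn exponential decay of $V$ into exponential decay of the state along arbitrary curves, jumps included. We solve this problem for autonomous systems, when the bounds are continuous, nondecreasing, and unbounded. The answer consists of one condition at the origin and one at infinity, each fixed by the regularity of the system there. In discrete time and in every dimension, we find the necessary and sufficient condition for continuous, linearly bounded, Lipschitz, and (at the origin) $C^1$ maps. The first is the condition of Guo, Tie, and Quan; the other three are successively strictly weaker. We prove the continuous-time analogue, with necessity in dimension $n\ge2$ for smooth bounds with positive derivatives that certify at least one system of the class. Finally, for a prescribed continuous, radially unbounded $V$, we construct a slowest continuous map and compute its exact rate from a mountain-pass envelope of $V$.

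**Key words.** comparison functions, exponential stability, Lipschitz systems, Lyapunov methods, optimal decay rate

**MSC codes.** 93D23, 93D30, 39A30, 34D20

## 1. Introduction

A Lyapunov argument for exponential stability usually ends with the inequalities
$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad V(x(t))\le e^{-\beta t}V(x(0)),$$
from which one wants to obtain
$$|x(t)|\le Ce^{-\eta t}|x(0)|.$$
Following [5], we call this step *migration*. In practice one also knows that $x(t)$ solves a difference or differential equation whose right-hand side is, say, Lipschitz or $C^1$. We ask for which pairs $(\alpha_1,\alpha_2)$ migration holds throughout such a class of systems.

Hahn [6] used power bounds of equal order, and Panteley and Loría [9] replaced them by two growth inequalities. The closest result is that of Guo, Tie, and Quan [5, Theorems 3.8 and 4.2]. They proved that migration holds along all curves if and only if the pair satisfies a *regularity package* and a *joint lower bound*. Their necessity proof uses curves that jump, and they point out that it is not a statement about systems [5, Remark 2.8]. This leaves two questions. When their conditions fail, does some actual system fail? And how far can the conditions be relaxed for regular systems?

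Converse theorems, including the rate-exact ones of Jagt and Peet [7], address a different problem: the system is given and $V$ is sought. Changes of coordinates as in [4] alter the norm in which decay is measured.

Our starting point is that $\ln\alpha_2(e^b)-\ln\alpha_1(e^a)$ bounds the time a solution can spend going from radius $e^b$ to radius $e^a$. An arbitrary curve can spend this budget wherever it is large. A regular system cannot, because one slow solution forces others to be slow. For a Lipschitz system the slowness spreads to neighboring radii. For a $C^1$ system, slowness at the origin spreads to all small radii.

We make three contributions.

(i) In discrete time we characterize the valid pairs among continuous, nondecreasing, unbounded ones (Theorem 3.4). The condition is read from the following table, once at the origin and once at infinity.

| Regularity at that end | Exact condition | Meaning |
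|---|---|---|
| continuous | P and J | the two conditions of [5] |
| linearly bounded | P | no joint lower bound is needed |
| Lipschitz | N | a cheap window just below every radius |
| $C^1$ (origin) | W | one sequence of cheap windows |

Each row is strictly weaker than the one above it (Section 5.2). Whenever a condition fails, a single autonomous system of the class is a counterexample. In particular, a bounded ratio $\alpha_2/\alpha_1$, which is necessary in [5], is not needed near the origin for $C^1$ systems.

(ii) We prove the corresponding classification for differential equations (Theorem 4.3). Here necessity requires $n\ge2$ and a smooth pair with positive derivatives that certifies some system of the class.

(iii) For a prescribed continuous, radially unbounded $V$, we construct one map that decides migration at every rate for all continuous maps (Theorem 5.3). We do the same for flows when $n\ge2$ and $V$ is smooth without critical points off the origin.

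Unlike [5], we do not treat discontinuous or bounded $V$.

Section 2 sets up the problem and separates the origin from infinity. Sections 3 and 4 treat discrete and continuous time. Section 5 treats a prescribed $V$ and gives examples, and Section 6 concludes.

**Notation.** The norm $|\cdot|$ is Euclidean, $\mathbf e$ is the first coordinate vector, and $z^+=\max\{z,0\}$. As in [5], we use the logarithmic radius $s=\ln|x|$ and the functions $\chi_i(s)=\ln\alpha_i(e^s)$. A *window* is an interval $[a,b]$ of logarithmic radii with $a<b$. Cutoff functions are smooth and take values in $[0,1]$.

## 2. Criteria over classes of systems: formulation and analysis

### 2.1. Systems and validity

Fix $\beta>0$ and a dimension $n\ge1$. A discrete-time system is a continuous map $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$. A continuous-time system is a vector field $f$ with $f(0)=0$ that is locally Lipschitz off the origin; a solution that reaches the origin is kept there.

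In both cases $\varphi_t x$ denotes the solution from $x$, and $t$ is an integer in discrete time. The system *has rate* $\eta>0$ if $|\varphi_tx|\le Ce^{-\eta t}|x|$ for some $C$ and all $x,t$. It is globally exponentially stable (GES) if it has some rate.

**Definition 2.1 (Certificates).** A *Lyapunov function* is a continuous, positive definite, radially unbounded function $V$. It *certifies* a system if
$$V(\varphi_tx)<e^{-\beta t}V(x),\qquad x\ne0,\ t>0.$$
A *monotone pair* consists of continuous, nondecreasing, unbounded functions $0\le\alpha_1\le\alpha_2$ vanishing exactly at $0$. It certifies a system if some Lyapunov function with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ does.

The strict inequality matches the strict $\beta$-criterion of [5]. Every ordered $\mathcal K_\infty$ pair is a monotone pair.

The state space has two *ends*, $\omega=0$ and $\omega=\infty$. "Near $\omega$" means inside a small ball or outside a large ball, respectively. Put $I_0=(-\infty,0]$ and $I_\infty=[0,\infty)$. We say that $s_j$ tends to the end $\omega$ if $e^{s_j}\to\omega$.

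**Definition 2.2 (Classes and validity).** We consider four *types* of hypothesis at an end $\omega$:

- *free*: no hypothesis;
- *linearly bounded*: $|f(x)|\le L|x|$ near $\omega$, for some $L$;
- *Lipschitz*: $f$ is Lipschitz near $\omega$;
- $C^1$, for $\omega=0$ only: $f$ is $C^1$ in a neighborhood of $0$.

A *class* consists of all systems on $\mathbb R^n$ with a given type at each end. A pair is *valid* for a class if every system of the class that it certifies is GES, with constants that may depend on the system.

### 2.2. Reduction to the two ends

Until Section 5, a monotone pair is fixed. Define the *budget*
$$\Delta(a,b)=\chi_2(b)-\chi_1(a),\qquad a,b\in\mathbb R.$$
This is $-g(a-b,b)$, where $g$ is the displacement function of [5]. It is nonincreasing in $a$, nondecreasing in $b$, and nonnegative for $a\le b$. Also $\Delta(a,c)\le\Delta(a,b)+\Delta(b,c)$. A certified system satisfies
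$$|x|\le e^b,\quad|\varphi_tx|\ge e^a,\quad t>0\quad\Longrightarrow\quad\beta t<\Delta(a,b).\tag{2.1}$$
In particular, it is uniformly globally asymptotically stable. A converse to (2.1) comes from Yoshizawa's supremum construction [12]; see also [7].

**Lemma 2.3.** *The pair certifies every forward complete system such that*
$$3\beta t\le\Delta(\ln|\varphi_tx|,\ln|x|)\qquad\text{whenever }\varphi_tx\ne0.\tag{2.2}$$

*Proof.* Put $V(x)=\sup_{t\ge0}e^{2\beta t}\alpha_1(|\varphi_tx|)$. The term at time $t$ is at most $e^{-\beta t}\alpha_2(|x|)$. So $V$ lies between the two bounds, and the terms tend to zero locally uniformly.

The solution map is jointly continuous; where a solution has reached the origin, this follows from $\alpha_1(|\varphi_tx|)\le\alpha_2(|x|)$. Hence $V$ is continuous. Finally, $V(\varphi_tx)\le e^{-2\beta t}V(x)$. ∎

Consider the following two estimates, each with some positive constants:
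$$|\varphi_tx|\le Ce^{-\eta t}|x|\quad\text{for }|x|\le\delta,\tag{E$_0$}$$
$$|\varphi_tx|\le\max\{Ce^{-\eta t}|x|,R\}\quad\text{for all }x.\tag{E$_\infty$}$$
Part (b) of the next lemma localizes a known finite-time decrease argument [1, 3, 10].

**Lemma 2.4.** *For a certified system, the following hold.*

(a) *The estimates* (E$_0$) *and* (E$_\infty$) *together imply GES.*

(b) *Suppose the system is linearly bounded at $\omega$. Suppose also that there are $\eta,T>0$ such that every $x$ near $\omega$ has a time $t\in(0,T]$ with $|\varphi_tx|\le e^{-\eta t}|x|$. Then* (E$_\omega$) *holds.*

*Proof.* (a) Use the same $C\ge1$ and $\eta$ in both estimates. Solutions from the ball of radius $R$ stay uniformly bounded and enter the ball of radius $\delta$ within a fixed time. Hence $|\varphi_ty|\le C_1e^{-\eta t}$ for $|y|\le R$.

Let $|x|>\delta$, and let $t_1\ge0$ be the first time with $Ce^{-\eta t_1}|x|\le R$. Then $e^{\eta t_1}\le C_2|x|$, with $C_2$ independent of $x$. For $t<t_1$, (E$_\infty$) is the required bound. For $t\ge t_1$,
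$$|\varphi_tx|\le C_1e^{-\eta(t-t_1)}\le C_1C_2e^{-\eta t}|x|.$$

(b) Fix $x$ and $t$ with $\varphi_tx\neq0$. Let $\tau$ be the largest time in $[0,t]$ with $|\varphi_\tau x|\le e^{-\eta\tau}|x|$. If the solution is near $\omega$ throughout $[\tau,t]$, maximality gives $t-\tau<T$. The linear bound then gives $|\varphi_tx|\le e^{(L+\eta)T}e^{-\eta t}|x|$.

For $\omega=0$, stability puts all small $x$ in this case. For $\omega=\infty$, a solution not in this case has visited a fixed ball by time $t$, so $|\varphi_tx|$ is bounded by a constant. ∎

The next two conditions are those of [5], restricted to one end. From now on,
$$\kappa=\beta\ \text{ in discrete time},\qquad\kappa=0\ \text{ in continuous time}.$$

**Condition 2.5 (P$_\omega$: regularity package).** $\sup_{s\in I_\omega}\Delta(s-1,s)<\infty$.

**Condition 2.6 (J$_\omega$: joint lower bound).** There is $d>0$ with $\Delta(s+d,s)\le\kappa$ for all $s\in I_\omega$.

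For monotone pairs, the conditions of [5, Theorems 3.8 and 4.2] are exactly P and J at both ends; see [5, Proposition 3.5].

**Lemma 2.7.** *Assume* P$_\omega$. *A certified system satisfies* (E$_\omega$) *if it is linearly bounded at $\omega$, or if* J$_\omega$ *holds.*

*Proof.* Let $B>0$ bound the supremum in P$_\omega$. For an integer $T\ge B/\beta$, (2.1) gives $|\varphi_Tx|<e^{-1}|x|$ whenever $\ln|x|\in I_\omega$. Lemma 2.4(b) settles the linearly bounded case.

Now assume J$_\omega$. Let $t>0$, $b=\ln|x|\in I_\omega$, and $a=\ln|\varphi_tx|>-\infty$. Since $\beta t\ge\kappa$, (2.1) gives $a<b+d$. If $a\in I_\omega$ too, monotonicity and subadditivity give $\beta t<B(1+(b-a)^+)$. Therefore
$$a-b\le d-(b-a)^+\le d+1-\beta t/B.$$
For $\omega=0$, this applies whenever $b\le-d$. For $\omega=\infty$, the remaining cases are $|x|<1$ and $|\varphi_tx|<1$, and in both $|\varphi_tx|$ is bounded by a constant. ∎

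The last lemma uses the classical invariant-cone argument. We need its conclusion at all times and with no constant prefactor.

**Lemma 2.8.** *Let a certified system be $C^1$ at the origin. Suppose that $A=Df(0)$ is not Schur (in discrete time) or not Hurwitz (in continuous time). Then for every $\varepsilon>0$ there is $s_\varepsilon$ such that*
$$\Delta(s-\varepsilon t,s)>\beta t,\qquad s\le s_\varepsilon,\ t>0.$$

*Proof.* By (2.1), it suffices to prove
$$\max_{|x|\le r}|\varphi_tx|\ge e^{-\varepsilon t}r\tag{2.3}$$
for all small $r$ and all $t$. Let $A_t$ be $A^t$ or $e^{tA}$, according to the time setting. For each fixed $T$, the chain rule or variation of constants gives $|\varphi_tx-A_tx|\le t\cdot o(|x|)$, uniformly for $t\le T$.

Split $\mathbb R^n=Y\oplus Z$ according to the eigenvalues of $A_1$ of modulus at least $1$ and less than $1$. By hypothesis $Y\neq\{0\}$. Choose $\theta\in(e^{-\varepsilon/2},1)$ above the spectral radius on $Z$. There are norms on $Y$ and $Z$, and $\delta>0$, such that
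$$\|A_1y\|\ge(\theta+\delta)\|y\|,\qquad\|A_1z\|\le(\theta-\delta)\|z\|.$$
For small $x=y+z$, both components of $\varphi_1x-A_1x$ have norm at most $\delta\max\{\|y\|,\|z\|\}$. So near $0$ the map $\varphi_1$ preserves the cone $\|z\|\le\|y\|$, and on this cone it multiplies $\|y\|$ by at least $\theta$.

By stability, there is $c>0$ such that all small $x\in Y$ satisfy $|\varphi_tx|\ge ce^{-\varepsilon t/2}|x|$ at all integer times. In continuous time the linear bound extends this to real $t$, with a smaller $c$. This proves (2.3) for $t\ge T$, where $T>0$ satisfies $ce^{\varepsilon T/2}\ge1$.

For $t\le T$, the operator norm of $A_t$ is at least $1$. Choose $|x|=r$ with $|A_tx|\ge r$. Then $|\varphi_tx|\ge(1-o(1)t)r$. This gives (2.3) for small $r$, because $1-e^{-\varepsilon t}\ge t(1-e^{-\varepsilon T})/T$. ∎

**Separated windows.** Call a family of windows *separated* if any two of them can be ordered as $[a,b]$, $[a',b']$ with
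$$\chi_2(b)+3\beta\le\chi_1(a').\tag{2.4}$$
Since $\chi_i(\pm\infty)=\pm\infty$, every sequence of windows tending to an end has a separated subsequence. In the necessity proofs we always pass to such a subsequence, and we discard finitely many terms when convenient.

## 3. The discrete-time criterion

**Condition 3.1 (N$_\omega$: nearby cheap windows).** For every $c>0$ there is $\varepsilon\in(0,1)$ with the following property. For every $s\in I_\omega$ there are $u,v$ with $\varepsilon\le u<v\le1$ and
$$1+\Delta(s-v,s-u)\le c\ln(v/u).$$

**Condition 3.2 (W: a sequence of cheap windows).** There are $M>0$ and windows $[a_j,b_j]$ with $b_j\to-\infty$ such that
$$1+\Delta(a_j,b_j)\le M(b_j-a_j).$$

The two conditions exclude different mechanisms. Near an almost fixed point of a Lipschitz map, an orbit needs on the order of $\ln(v/u)$ steps to move from distance $u$ to distance $v$. Condition N denies it that time. Condition W denies the time needed by a neutral linearization.

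The following lemma turns prescribed steps into a map. Given a Lyapunov function $V$, write $x\rightsquigarrow y$ if $x\ne0$ and some path from $0$ to $y$ lies in $\{V<e^{-\beta}V(x)\}$.

**Lemma 3.3.** *Let $x_j\rightsquigarrow y_j$, where the $x_j$ are distinct and have no accumulation point in $\mathbb R^n\setminus\{0\}$. Then $V$ certifies a continuous map $f$ with $f(x_j)=y_j$. This map is $C^\infty$ off the origin and vanishes outside the balls $|x-x_j|\le|x_j|/2$.*

*Proof.* The sublevel sets are open, so the paths $\gamma_j:[0,1]\to\mathbb R^n$ from $0$ to $y_j$ can be taken smooth. Choose disjoint closed balls $B_j$ about $x_j$, of radius at most $|x_j|/2$, on which $e^{-\beta}V>\max V\circ\gamma_j$. Let $\zeta_j$ be a cutoff supported inside $B_j$ with $\zeta_j(x_j)=1$.

Put $f=\gamma_j\circ\zeta_j$ on $B_j$ and $f=0$ elsewhere. Then $V(f(x))<e^{-\beta}V(x)$ for $x\neq0$. This inequality also gives continuity at $0$. ∎

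**Theorem 3.4 (Discrete-time classification).** *Let $n\ge1$. A monotone pair is valid for a class of discrete-time systems if and only if it satisfies, at each end $\omega$, the condition assigned to the type of the class at that end:*

| Type at $\omega$ | free | linearly bounded | Lipschitz | $C^1$ ($\omega=0$) |
|---|---|---|---|---|
| Condition | P$_\omega$ and J$_\omega$ | P$_\omega$ | N$_\omega$ | W |

*Proof.* We begin with sufficiency. By Lemma 2.4(a), it is enough to prove (E$_\omega$) at each end. Lemma 2.7 covers the first two types.

*Lipschitz type.* Let $L\ge1$ be a Lipschitz constant near $\omega$. Apply N$_\omega$ with $c=\min\{1,\beta\}/\ln(8L)$, and put $T=\lceil\ln(1/\varepsilon)\rceil$. We claim that every $x$ near $\omega$ has a time $m\in[1,T]$ with
$$|f^m(x)|\le(1-\varepsilon/8)|x|.$$
Lemma 2.4(b) then applies with $\eta=\varepsilon/(8T)$.

Suppose the claim fails at $x$. Take $u,v$ from N$_\omega$ at $s=\ln|x|$, and put $D=\Delta(s-v,s-u)$ and $m=\lfloor D/\beta\rfloor+1$. Then
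$$m\le\frac{1+D}{\min\{1,\beta\}}\le\frac{\ln(v/u)}{\ln(8L)},$$
so $m\le T$ and $L^mu\le v/8$. For $y=e^{-u}x$, induction gives
$$|f^i(y)-f^i(x)|\le L^iu|x|,\qquad 0\le i\le m.$$
Both orbits stay in the Lipschitz region during this induction: their norms are at most $L^T|x|$ if $\omega=0$, and at least $\frac34|x|$ if $\omega=\infty$. Consequently,
$$|f^m(y)|\ge(1-\varepsilon/8-v/8)|x|\ge(1-v/4)|x|\ge e^{s-v}.$$
Now (2.1) gives $\beta m<D$, contrary to the choice of $m$.

*$C^1$ type.* Suppose $Df(0)$ is not Schur. For $a<b\le s_\varepsilon$ and $k=\lfloor(b-a)/\varepsilon\rfloor$, Lemma 2.8 gives $\Delta(a,b)\ge\beta k$; this is trivial if $k=0$. Thus
$$1+\Delta(a,b)\ge\min\{1,\beta\}\,(b-a)/\varepsilon.$$
For small $\varepsilon$ this contradicts W. So $Df(0)$ is Schur, and (E$_0$) follows by linearization.

We turn to necessity. For each condition that fails at $\omega$, we construct a certified map of the corresponding type that is not GES. The map will vanish near the other end, so it has every type there.

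*Failure of* P$_\omega$. There are separated windows $Z_j=[s_j-1,s_j]$ tending to $\omega$ with $D_j=\Delta(s_j-1,s_j)\to\infty$. By (2.4), there is a continuous nondecreasing function $\psi$ with
$$\psi(s_j-1)=\chi_1(s_j-1),\qquad\psi(s_j)=\chi_2(s_j).$$
Put $\chi=\max\{\chi_1,\min\{\psi,\chi_2\}\}$ and $V(x)=\exp\chi(\ln|x|)$. Choose a smooth $h$ with $h'>0$ and $|h-\chi|<\beta/2$. Define
$$f(x)=\zeta(|x|)\,\exp\!\big(h^{-1}(h(\ln|x|)-2\beta)\big)\frac{x}{|x|},$$
where the cutoff $\zeta$ equals $1$ near $\omega$ and $0$ near the other end.

Then $|f(x)|\le|x|$. Each step lowers $h$ by at least $2\beta$, hence lowers $\chi$ by more than $\beta$, so $V$ certifies $f$. For large $j$, an orbit starting at radius $e^{s_j}$ keeps its logarithmic radius in $Z_j$ for at least $\lfloor(D_j-\beta)/(2\beta)\rfloor$ steps. Hence $f$ is not GES.

*Failure of* J$_\omega$. There are $s_j\in I_\omega$ and $d_j\to\infty$ with $\Delta(s_j+d_j,s_j)>\beta$. Since $\chi_1(+\infty)=+\infty$, the $s_j$ tend to $\omega$, and we may take them distinct. Put
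$$V(x)=\alpha_1(|x|)+\tfrac12\big(\alpha_2(|x|)-\alpha_1(|x|)\big)\big(1+\langle x,\mathbf e\rangle/|x|\big).$$
The straight segment shows that $e^{s_j}\mathbf e\rightsquigarrow-e^{s_j+d_j}\mathbf e$. Lemma 3.3 gives a certified map for which $|f(x)|/|x|$ is unbounded.

*Failure of* N$_\omega$. There are $c>0$, $\varepsilon_j\to0$, and $s_j\in I_\omega$ such that
$$1+\Delta(s_j-v,s_j-u)>c\ln(v/u),\qquad\varepsilon_j\le u<v\le1.\tag{3.1}$$
In particular $\Delta(s_j-1,s_j)\to\infty$, so $s_j$ tends to $\omega$. Choose $\lambda\ge4$ with $c\ln(\lambda/2)\ge1+3\beta$. We may assume that $\varepsilon_j\le1/\lambda$ and that the windows $[s_j-1,s_j+1]$ are separated. With $r_j=e^{s_j}$, define
$$f(x)=\sum_jr_j\big(1-\lambda w_j(x)\big)^+\,\mathbf e,\qquad w_j(x)=\max\Big\{\Big|1-\frac{|x|}{r_j}\Big|,\ \varepsilon_j\Big\}.$$
The terms are $\lambda$-Lipschitz and supported in the disjoint annuli $A_j=\{w_j\le1/\lambda\}$. So $f$ is globally $\lambda$-Lipschitz. It also decreases norms.

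Suppose $x,\dots,f^{m-1}(x)\in A_j$ with $m\ge1$, and put $w=w_j(x)$. By induction, $|f^m(x)|=r_j(1-\lambda^mw)^+$. If this is nonzero, then $\lambda^mw<1$, and
$$|x|\ge r_je^{-2w},\qquad|f^m(x)|\le r_je^{-\lambda^mw}.$$
Applying (3.1) with $u=2w$ and $v=\lambda^mw$ gives
$$\Delta(\ln|f^m(x)|,\ln|x|)\ge c\ln(\lambda^m/2)-1\ge3\beta m.\tag{3.2}$$
The bound $3\beta m$ also holds for $m=0$.

Now take any orbit $x_0,\dots,x_k\ne0$, with logarithmic radii $\sigma_i$. Each of $x_0,\dots,x_{k-1}$ lies in some annulus. Divide these points into maximal runs in a single annulus. For a run $x_p,\dots,x_q$ other than the last, (3.2) and (2.4) give
$$\chi_2(\sigma_p)\ge\chi_1(\sigma_q)+3\beta(q-p)\ge\chi_2(\sigma_{q+1})+3\beta(q+1-p).$$
For the last run, (3.2) gives $\chi_2(\sigma_p)\ge\chi_1(\sigma_k)+3\beta(k-p)$. Adding these inequalities proves (2.2), so $f$ is certified.

The orbit of $r_j\mathbf e$ is still in $A_j$ at time $m$ whenever $\lambda^{m+1}\varepsilon_j\le1$. Since $\varepsilon_j\to0$, the map is not GES.

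*Failure of* W. The nonincreasing function
$$\mu(s)=\inf_{a<b\le s}\frac{1+\Delta(a,b)}{b-a}$$
tends to $\infty$ as $s\to-\infty$. Choose $s_0$ with $\mu(s_0+1)\ge1$. For a smooth probability density $\vartheta$ supported in $(0,1)$, put
$$\rho(s)=\int_0^1\mu(s+\tau)^{-1/2}\vartheta(\tau)\,d\tau,\qquad s\le s_0.\tag{3.3}$$
Then $\rho$ is smooth, $\rho\ge\mu^{-1/2}$, and $\rho,\rho'\to0$ at $-\infty$. With $K=2(1+3\beta)$, define
$$f(x)=\zeta(|x|)\,e^{-K\rho(\ln|x|)}x,$$
where the cutoff $\zeta$ equals $1$ near $0$ and is supported in $[0,e^{s_0})$. This map is $C^1$ with $Df(0)=I$, so it is not GES.

It remains to verify (2.2). Let $\sigma_0>\dots>\sigma_k$ be the logarithmic radii of a nonzero orbit. Put $z_i=\sigma_i-\sigma_k$ and $Q=1+\Delta(\sigma_k,\sigma_0)$. For $i<k$ we have $Q\ge\mu(\sigma_i)z_i$. Hence $z_i-z_{i+1}\ge K\sqrt{z_i/Q}$, and
$$\sqrt{z_i}-\sqrt{z_{i+1}}\ge\frac{z_i-z_{i+1}}{2\sqrt{z_i}}\ge\frac K{2\sqrt Q}.$$
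Summing and using $z_0\le Q$ gives $Q\ge k(1+3\beta)$, which implies (2.2). ∎

**Corollary 3.5.** *In every dimension, a monotone pair is valid*

- *for all locally Lipschitz maps if and only if* N$_0$, P$_\infty$, *and* J$_\infty$ *hold;*
- *for all globally Lipschitz maps if and only if* N$_0$ *and* N$_\infty$ *hold;*
- *for all $C^1$ maps if and only if* W, P$_\infty$, *and* J$_\infty$ *hold.*

*Proof.* Sufficiency is contained in the theorem. The counterexamples for P$_\infty$ and J$_\infty$ are $C^\infty$ on $\mathbb R^n$. Those for N$_\omega$ are globally Lipschitz, and the one for W is $C^1$ on $\mathbb R^n$. ∎

## 4. The continuous-time criterion

A flow cannot skip a window, however short, so the additive constant in N and W disappears. A Lipschitz flow can also be run backward, so N becomes two-sided. Recall that $\kappa=0$ in J$_\omega$ throughout this section.

**Condition 4.1 (N$'_\omega$).** For every $c>0$ there is $\varepsilon>0$ such that, for every $s\in I_\omega$, some window $[a,b]\subset[s-1,s+1]$ satisfies
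$$\Delta(a,b)<c\int_a^b\frac{d\sigma}{|\sigma-s|+\varepsilon}.$$

**Condition 4.2 (W′).** There are $M>0$ and windows $[a_j,b_j]$ with $b_j\to-\infty$ such that $\Delta(a_j,b_j)\le M(b_j-a_j)$.

In discrete time, every pair certifies the zero map. In continuous time, a pair may certify no system of a given class and is then valid vacuously. The necessity statement has to exclude this case.

**Theorem 4.3 (Continuous-time classification).** *Fix a class of continuous-time systems, and assign a condition to each end as follows:*

| Type at $\omega$ | free | linearly bounded | Lipschitz | $C^1$ ($\omega=0$) |
|---|---|---|---|---|
| Condition | P$_\omega$ and J$_\omega$ | P$_\omega$ | N$'_\omega$ | W′ |

(a) *For every $n\ge1$, a monotone pair satisfying the conditions at both ends is valid for the class.*

(b) *Suppose that $n\ge2$, that $\chi_1,\chi_2$ are $C^\infty$ with positive derivatives, and that the pair certifies at least one system of the class. Then the conditions are also necessary.*

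*Proof.* (a) Again it suffices to prove (E$_\omega$), and Lemma 2.7 covers the first two types.

For the $C^1$ type, suppose $Df(0)$ is not Hurwitz. Lemma 2.8 gives $\Delta(a,b)>\beta(b-a)/\varepsilon$ for all $a<b\le s_\varepsilon$, which contradicts W′ for small $\varepsilon$. So $Df(0)$ is Hurwitz and (E$_0$) holds.

For the Lipschitz type, extend $f$ from a region near $\omega$ to an $L$-Lipschitz field on $\mathbb R^n$ vanishing at $0$, with $L\ge1$. Apply N$'_\omega$ with $c=\beta/(4e^2L)$, and put $T=\ln(1+2/\varepsilon)$. We verify the hypothesis of Lemma 2.4(b) with $\eta=\varepsilon$.

Suppose it fails at $x$, and write $r=|x|=e^s$. Then $|\varphi_tx|\ge(1-\varepsilon t)r$ on $[0,T]$. All solution segments of the extended field used below have norms comparable to $r$, with constants depending only on $L$ and $T$. So for $x$ close enough to $\omega$, they solve the original system.

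First take a window $[a,b]\subset[s-1,s+1]$ on one side of $s$. Put $w=e^{\sigma-s}-1$, and let $u<v$ be the values of $|w|$ at the two endpoints. Set
$$t=\frac1{2L}\ln\frac{v+\varepsilon}{u+\varepsilon}\in(0,T].$$

If $b\le s$, let $y=(1-u)x$, so that $|y|=e^b$. Gronwall's inequality gives
$$|\varphi_ty|\ge r(1-\varepsilon t-e^{Lt}u)\ge r\big(1+\varepsilon-e^{Lt}(u+\varepsilon)\big)\ge r(1-v)=e^a.$$

If $a\ge s$, define $y$ through the backward flow by
$$\varphi_ty=\varphi_tx+e^{-Lt}vr\,\frac{\varphi_tx}{|\varphi_tx|}.$$
Then $|y-x|\le vr$, so $|y|\le e^b$. Moreover,
$$e^{-Lt}v\ge e^{Lt}(u+\varepsilon)-\varepsilon\ge u+\varepsilon t,$$
so $|\varphi_ty|\ge r(1+u)=e^a$.

In both cases (2.1) gives $\Delta(a,b)>\beta t$. Since $dw/d\sigma\ge e^{-1}$ and $|w|\le e|\sigma-s|$, it follows that
$$\Delta(a,b)\ge\frac{\beta}{2e^2L}\int_a^b\frac{d\sigma}{|\sigma-s|+\varepsilon}.$$
If a window has $s$ in its interior, one of its two sides carries at least half of the integral. Thus no window satisfies the inequality in N$'_\omega$, a contradiction.

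(b) Call a continuous function $q\ge0$ *affordable* if, for some $C$,
$$\int_a^bq\le C\Delta(a,b)\qquad\text{for all }a<b.\tag{4.1}$$
Let $q$ be affordable, positive, and locally Lipschitz, and consider
$$\dot x=-\frac{3\beta C}{q(\ln|x|)}\,x.\tag{4.2}$$
This system crosses $[a,b]$ in time $(3\beta C)^{-1}\int_a^bq$, so it is certified by Lemma 2.3. It is not GES if $\int_{s-1}^{s+1}q$ is unbounded in $s$.

Finite sums of affordable functions are affordable. A sum $\sum q_j$ is also affordable if the $q_j$ are supported in separated windows $Z_j$ and satisfy (4.1) inside them with a common $C$. Indeed, by (2.4), the budgets of the intervals $[a,b]\cap Z_j$ add up to at most $\Delta(a,b)$.

Choose a smooth $q_0>0$ equal to $\chi_1'$ near each free end and to $1$ near each other end. We claim that $q_0$ is affordable. Near a free end, and on compact sets, this follows from $\int_a^b\chi_1'\le\Delta(a,b)$. Near any other end, a certified system of the class is linearly bounded. Its solutions need time at least $(b-a)/L$ to cross $[a,b]$, so (2.1) gives $b-a\le(L/\beta)\Delta(a,b)$. Splitting an arbitrary window into at most three parts proves the claim.

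The system (4.2) with $q=q_0$ belongs to the class. We modify it near the end $\omega$ where a condition fails.

*Failure of* P$_\omega$. Take separated windows $Z_j=[s_j-1,s_j]$ tending to $\omega$, with budgets tending to infinity. On $Z_j$, the function
$$\chi(\sigma)=\chi_1(\sigma)+(\sigma-s_j+1)\big(\chi_2(\sigma)-\chi_1(\sigma)\big)$$
is increasing and lies between $\chi_1$ and $\chi_2$. So $\chi'$ satisfies (4.1) there with $C=1$, and its integral over $Z_j$ is the whole budget of $Z_j$. Let $q_j$ be $\chi'$ times a cutoff supported inside $Z_j$ that retains half of this integral. Then $q=q_0+\sum q_j$ gives a counterexample. Since $q\ge q_0$, a linear bound at $\omega$ is preserved.

*Failure of* N$'_\omega$. There are $c>0$, $\varepsilon_j\to0$, and $s_j\in I_\omega$ such that no window in $[s_j-1,s_j+1]$ satisfies the inequality of Condition 4.1 with $s=s_j$ and $\varepsilon=\varepsilon_j$. Then $\Delta(s_j-1,s_j+1)\to\infty$, so $s_j$ tends to $\omega$. Use
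$$q(\sigma)=q_0(\sigma)+\sum_j\Big(\frac1{|\sigma-s_j|+\varepsilon_j}-1\Big)^+.$$
This function is affordable, and its integrals over $[s_j-1,s_j+1]$ are unbounded. Near $\omega$,
$$1/q(\sigma)=\min\big\{1,\ \inf_j(|\sigma-s_j|+\varepsilon_j)\big\}$$
is bounded and $1$-Lipschitz. So (4.2) is Lipschitz near $\omega$.

*Failure of* W′. Now $\mu(s)=\inf_{a<b\le s}\Delta(a,b)/(b-a)$ tends to infinity at $-\infty$. Define $s_0$ and $\rho$ from this $\mu$ as in (3.3). For $a<\sigma\le b\le s_0$ we have $\mu(\sigma)(\sigma-a)\le\Delta(a,b)$. Hence
$$\int_a^b\frac{d\sigma}{\rho(\sigma)}\le\int_a^b\sqrt{\frac{\Delta(a,b)}{\sigma-a}}\,d\sigma=2\sqrt{\Delta(a,b)(b-a)}\le2\Delta(a,b).$$
Take $q=\zeta/\rho+(1-\zeta)q_0$, with a cutoff $\zeta$ equal to $1$ near $-\infty$ and supported in $(-\infty,s_0)$. Then $q$ is affordable and tends to infinity at $-\infty$. The field (4.2) is $C^1$ because $\rho,\rho'\to0$.

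*Failure of* J$_\omega$, *at a free end.* There are windows $Z_j=[s_j,s_j+d_j]$ with $s_j\in I_\omega$, $4<d_j\to\infty$, and
$$\delta_j:=\chi_2(s_j)-\chi_1(s_j+d_j)>0.$$
This inequality forces both endpoints to tend to $\omega$, so we may take the windows separated. Call the unit intervals at the two ends of $Z_j$ its *collars*.

Rescale $q_0$ so that $3\beta\int_a^bq_0\le\Delta(a,b)$. Choose a smooth $q$ with $0<q\le q_0$, equal to $q_0$ near the other end. Make it so small on each $Z_j$ that $\int_{Z_j}q$ is at most $\delta_j/(3\beta)$, and at most the integral of $q_0$ over either collar.

The annuli $A_j=\{s_j+1<\ln|x|<s_j+d_j-1\}$ are connected and have dimension $n\ge2$. By the homogeneity lemma [8, §4], any two points of such a manifold can be exchanged by a compactly supported diffeomorphism. Let $\Phi$ be the identity outside the annuli, and let it exchange $e^{s_j+2}\mathbf e$ and $e^{s_j+d_j-2}\mathbf e$ within each $A_j$.

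Transport the field $-x/q(\ln|x|)$ by $\Phi$. The new system has solutions whose norm grows by the factor $e^{d_j-4}$, so it is not GES.

To check (2.2), let a solution go from logarithmic radius $b$ to logarithmic radius $a$ in time $t>0$. If $a$ and $b$ lie in the same $Z_j$, then $3\beta t\le\delta_j\le\Delta(a,b)$. Otherwise $a<b$, and we claim that $t\le\int_a^bq_0$. If an endpoint of the solution lies in some $A_j$, then $[a,b]$ contains a collar of $Z_j$, whose $q_0$-integral covers all the time spent in $Z_j$. The rest of the time is covered by $q\le q_0$. This proves the claim, and (2.2) follows. ∎

**Remark 4.4 (Relation to the Panteley–Loría criterion).** For monotone pairs, the inequalities of [9] in their inverse-free form amount to P and J at both ends [5, Proposition 4.4]. Under the hypotheses of Theorem 4.3(b), they are therefore exact for fields with no regularity at the origin. For Lipschitz and $C^1$ fields, their restriction to the origin can be replaced by N$'_0$ and W′, respectively. The counterexamples above have the regularity listed in the proof of Corollary 3.5. So, under the same hypotheses, that corollary holds for vector fields with N′ and W′ in place of N and W.

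## 5. Envelopes, exact rates, and verification of the conditions

### 5.1. The pass envelope and a slowest system

Now let a Lyapunov function $V$ be prescribed. Its *radial pair*, used in [5], consists of the minimum and maximum of $V$ on the sphere of radius $r$. Define its *pass pair* by
$$\hat\alpha_1(r)=\inf_\gamma\max V\circ\gamma,\qquad\hat\alpha_2(r)=\max_{|x|\le r}V(x),$$
where $\gamma$ ranges over paths from $0$ to that sphere. The pass pair is a monotone pair. (For continuity of $\hat\alpha_1$, prolong a path radially and use uniform continuity of $V$ on compact sets.)

Suppose $V$ certifies a continuous map $f$, and let $x\neq0$, $k\ge1$. The image of the segment $[0,x]$ under $f^k$ is a path from $0$ to $f^k(x)$ on which $V<e^{-\beta k}\hat\alpha_2(|x|)$. Thus (2.1) holds for the pass pair, even though $\hat\alpha_1$ need not bound $V$ from below.

The sufficiency proofs used certification only through (2.1). So the sufficiency part of Theorem 3.4 applies to every Lyapunov function through its pass pair.

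The following condition makes sense for arbitrary real functions $\chi_1\le\chi_2$.

**Condition 5.1 (R$_\eta$).** There are $B,d\ge0$ such that
$$\Delta(a,b)\le B+\frac\beta\eta(b-a)^+\ \text{ for all }a,b,\qquad\Delta(a,b)\le\kappa\ \text{ for }a\ge b+d.$$

The next lemma is the argument of [5, Theorem 3.8], carried out at a fixed rate.

**Lemma 5.2.** *Condition* R$_\eta$ *holds if and only if there is $T\ge0$ such that, for all $a,b$ and all times $t>0$,*
$$\beta t<\Delta(a,b)\ \Longrightarrow\ a-b+\eta t\le T.\tag{5.1}$$

*Proof.* Assume R$_\eta$ and $\beta t<\Delta(a,b)$. Then $a<b+d$ and $(b-a)^+>\eta t-\eta B/\beta$. This gives (5.1) with $T=d+\eta B/\beta$.

Conversely, assume (5.1), and let $\Delta(a,b)>\kappa$. There is a time $t>0$ with $\Delta(a,b)-\beta\le\beta t<\Delta(a,b)$. Hence $a<b+T$ and $\Delta(a,b)\le\beta+(\beta/\eta)(T+b-a)$. These inequalities give R$_\eta$. ∎

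**Theorem 5.3 (A slowest system).** *Let $V$ be a Lyapunov function.*

(a) *In discrete time, with $n\ge1$, $V$ certifies a continuous map $f_*$, smooth off the origin, such that for every $\eta>0$ the following are equivalent:*

1. *every continuous map certified by $V$ has rate $\eta$;*
2. *$f_*$ has rate $\eta$;*
3. *the pass pair satisfies* R$_\eta$.

(b) *In continuous time, let $n\ge2$, and let $V$ be $C^\infty$ without critical points off the origin. There is a field $f_*$, smooth off the origin, along which $\dot V=-\beta V$, such that for every $\eta>0$ the following are equivalent:*

1. *every system with $V(\varphi_tx)\le e^{-\beta t}V(x)$ has rate $\eta$;*
2. *$f_*$ has rate $\eta$;*
3. *the radial pair satisfies* R$_\eta$.

*Proof.* In both parts, 1 implies 2. Also 3 implies 1 by Lemma 5.2; in (b), apply (5.1) at times $t'<t$ and let $t'\uparrow t$. It remains to construct an $f_*$ that lacks every rate $\eta$ for which R$_\eta$ fails.

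These failing values form a half-line or the empty set. In the empty case, use the constructions below with no prescribed steps. Otherwise choose failing values $\eta_j$ such that each failing $\eta$ satisfies $\eta\ge\eta_j$ for all large $j$.

(a) For a chain $x_0\rightsquigarrow\dots\rightsquigarrow x_k\ne0$, call $x_0,\dots,x_{k-1}$ its *sources*, and define its *excess* by
$$E_\eta=\ln(|x_k|/|x_0|)+\eta k.$$

Suppose $\beta k<\Delta(a,b)$ for the pass pair, with $k\ge1$. Choose $\beta'>\beta$ with $\beta'k<\Delta(a,b)$. Let $x_0$ maximize $V$ on the ball of radius $e^b$. For $0<i<k$, let $x_i$ be the first point on the segment from $0$ to $x_0$ where $V=e^{-\beta'i}V(x_0)$. Let $x_k$ be the endpoint of a path from $0$ to the sphere of radius $e^a$ on which $V<e^{-\beta'k}V(x_0)$.

These points form a chain with $E_\eta\ge a-b+\eta k$. By Lemma 5.2, the excess is therefore unbounded above when R$_\eta$ fails.

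For $M>1$, put $K_M=\{1/M\le V\le M\}$. In any chain, the steps with source in $K_M$ are consecutive, and there are at most $1+2\beta^{-1}\ln M$ of them. Each has excess bounded above in terms of $M$ and $\eta$. Deleting them leaves at most two chains. Since excess is additive, it remains unbounded on chains whose sources avoid $K_M$.

Inductively choose a chain with $E_{\eta_j}\ge j$ whose sources avoid $K_{M_j}$, where $M_j\to\infty$ and $K_{M_j}$ contains all earlier sources. The sources of these chains are distinct and do not accumulate off the origin. Lemma 3.3 gives one map $f_*$ that follows all of them. It has no failing rate.

(b) For $0<V(y)<V(x)$, put
$$E_\eta(x,y)=\ln\frac{|y|}{|x|}+\frac\eta\beta\ln\frac{V(x)}{V(y)}.$$
Take $x$ to maximize and $y$ to minimize $V$ on their spheres. Lemma 5.2 then shows that $E_\eta$ is unbounded above when R$_\eta$ fails.

This excess is additive when points on the levels $M$ and $1/M$ are inserted, and it is bounded on pairs in $K_M$. So it is unbounded on pairs lying both in $\{V\ge M\}$ or both in $\{V\le1/M\}$. Hence there are pairs with $E_{\eta_j}(x_j,y_j)\ge j$ whose intervals $[V(y_j),V(x_j)]$ are disjoint and locally finite in $(0,\infty)$.

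We use the product structure of Lyapunov level sets [11]. The flow of $-\beta V\nabla V/|\nabla V|^2$ identifies $\mathbb R^n\setminus\{0\}$ with $\Sigma\times\mathbb R$, where $\Sigma=\{V=1\}$ and $V(p,\tau)=e^{-\beta\tau}$. The manifold $\Sigma$ is compact, and it is connected because $n\ge2$.

Write $x_j=(p_j,\tau_j)$ and $y_j=(p_j',\tau_j')$. By the homogeneity lemma, there is a smooth $\tau$-dependent field $X_\tau$ on $\Sigma$ whose flow carries $p_j$ to $p_j'$ during $[\tau_j,\tau_j']$, for every $j$. The field $f_*=(X_\tau,1)$ satisfies $\dot V=-\beta V$ and carries $x_j$ to $y_j$. It therefore has no failing rate. ∎

**Remark 5.4 (Exact rate).** In either part of Theorem 5.3, suppose that R$_\eta$ holds for some $\eta$, and put
$$H(d)=\sup_s\Delta(s-d,s),\qquad\nu=\limsup_{d\to\infty}H(d)/d.$$
This is a two-function version of the upper Matuszewska index [2]. A rate $\eta$ is guaranteed exactly when $H(d)-\beta d/\eta$ is bounded above for $d\ge0$. So the supremum of the guaranteed rates is $\beta/\nu$, read as $\infty$ when $\nu=0$, and the single system $f_*$ has no better rate.

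### 5.2. Worked examples

Condition P$_\omega$ implies N$_\omega$: take $v=1$ and $u=\varepsilon$ small. Condition N$_0$ implies W: for $c=1$ it supplies windows of length at least $\varepsilon$ with $1+\Delta\le\ln(1/\varepsilon)$. The first three examples show that each step down the table of Section 1 is strict.

**Example 5.5 (P without J).** Let $\chi_1(s)=\operatorname{arsinh}s$ and $\chi_2=\chi_1+2\beta$. Then $\Delta(s-1,s)\le1+2\beta$. For each fixed $d$, $\Delta(s+d,s)\to2\beta$ as $|s|\to\infty$. So J fails at both ends, yet every certified map with $|f(x)|\le L|x|$ is GES.

**Example 5.6 (N without P).** Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\chi_1=\chi_2$ be the odd function given for $s\ge0$ by
$$s+\sum_{j\ge1}jS\big(j(s-4j)\big).$$
It has cliffs of height $j$ and width $1/j$, so P fails at both ends.

Given $c$, put $K=e^{2/c}$, and consider $(u,v)=(K^{-1},1)$ and $(u,v)=(K^{-3},K^{-2})$. For large $|s|$, one of the two windows $[s-v,s-u]$ meets no cliff. On that window, $1+\Delta\le2=c\ln(v/u)$. Bounded values of $s$ are handled by decreasing $\varepsilon$. Hence N holds at both ends.

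Condition N′ holds too. For $c\le1$ and large $|s|$, use $\varepsilon\le c/4$ and a cliff-free window within distance $c/4$ of $s$; bounded $s$ is handled as before. Thus every globally Lipschitz system certified by this pair is GES, in either time setting.

**Example 5.7 (W without N).** Suppose that
$$\limsup_{r\to0}\alpha_1(r)/r^p>0\quad\text{for some }p>0.$$
For each fixed $b$, some very negative $a$ gives $1+\Delta(a,b)\le(p+1)(b-a)$. So W and W′ hold, whatever $\alpha_2$ is.

Take $\alpha_1(r)=\min\{r^2,r^4\}$ and $\alpha_2(r)=r^2$. Then P$_\infty$ and J$_\infty$ also hold, and every certified $C^1$ system is GES. However, $\Delta(s,s)\to\infty$ as $s\to-\infty$, so N$_0$ and N$'_0$ fail. By Theorem 3.4, this pair certifies a globally Lipschitz map that is not GES.

**Example 5.8 (Wells).** Start from $V(x)=|x|$. Inside the unit ball about each point $4j\mathbf e$, $j\ge1$, lower $V$ continuously so that its minimum on that ball is $\sqrt j$. The radial pair has an unbounded ratio, so the conditions of [5] fail.

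A path from the origin into a well must cross its rim. Hence the pass pair satisfies $r/3\le\hat\alpha_1(r)\le\hat\alpha_2(r)=r$. By Theorem 5.3, every continuous map certified by $V$ has rate $\beta$, and one such map has no larger rate.

## 6. Conclusions

For monotone pairs in discrete time, the conditions of Guo, Tie, and Quan are exact for continuous maps, and each further degree of regularity considered here relaxes them strictly. A linear bound removes the joint lower bound. Lipschitz continuity weakens the regularity package to a condition on nearby windows. Continuous differentiability at the origin reduces it there to a single sequence of windows.

Differential equations admit the corresponding classification, with necessity under the hypotheses of Theorem 4.3(b). For a prescribed Lyapunov function, the pass pair gives the exact rate over continuous maps.

For systems that are $C^2$ or analytic at the origin, W and W′ remain sufficient there. Our counterexamples for these two conditions are only $C^1$, and we have not determined the exact conditions for those smaller classes.
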